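# How Many Phases Does Learning with Global Cost Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online load balancing with i.i.d. loss vectors on a fixed number of machines. The measure of performance is the expected regret, truncated at zero, with respect to the best static allocation in hindsight. Even-Dar, Mannor and Mansour obtained polylogarithmic regret with algorithms that work in phases and keep the allocation fixed within each phase. We determine the optimal regret of $m$-phase algorithms up to constant factors, for every nondegenerate loss distribution and every $m\le c\log T$, even when the phases may end at adaptively chosen times.

For the makespan, the regret is $\Theta(\sqrt m\,T^{1/(2m)})$ when the distribution is known. It is $\Theta(\sqrt m\,T^{1/m})$ when the distribution is unknown, in the worst case over a small neighborhood of it. Thus ignorance of the distribution doubles the number of phases needed. For the $L_d$ norm with $1<d<\infty$, the two rates are $O(1)$ and $\Theta(\sqrt m\,T^{1/(2m-1)})$. In the three unbounded cases, $\Theta(\log T/\log\log T)$ phases are necessary and sufficient for logarithmic regret. We also show that the $T^{1/3}$ anytime makespan regret of Even-Dar et al. is optimal, up to logarithmic factors, for the number of phases they use.

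## 1 Introduction

Consider a scheduler that splits each of $T$ jobs among several machines, and learns what a job costs on each machine only after splitting it. At the end it pays a global function of the accumulated loads, such as the makespan or an $L_d$ norm. Its regret is the amount, if any, by which this cost exceeds that of the best fixed split in hindsight. The model was introduced in [4] for adversarial losses, and studied further in that setting in [12, 9].

Even-Dar, Mannor and Mansour [5] showed that i.i.d. losses permit regret far below $\sqrt T$. Their algorithms divide time into *phases* and change the allocation only between phases. They obtain three high-probability bounds:

- regret $O(\log T\log\log T)$ with $\log T$ phases, for a known distribution;
- regret $O(\log^2T\log\log T)$ with order $\log^2T$ phases, for an unknown distribution;
- regret of order $T^{1/3}$ at all times, with order $T^{1/3}$ phases.

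Their analysis charges the regret for every phase, and a real system also pays for every reallocation. In this work we ask how far the number of phases can be reduced.

The two-machine example of [5] shows what is at stake. The loss vector is $(1,0)$ or $(0,1)$, with equal probability. Over $r$ steps of a fixed allocation, the two loads move apart by about $\sqrt r$. To close this gap in $r'$ further steps, the scheduler must play $(\frac12+u,\frac12-u)$ with $|u|\approx\sqrt r/r'$. This adds a fluctuation of variance $u^2r'\approx r/r'$ to the *sum* of the loads, which later rebalancing does not remove. The ratios $r/r'$ of the $m$ phases multiply to $T$, so they add up to at least $mT^{1/m}$. This suggests a regret of $\sqrt m\,T^{1/(2m)}$.

We prove that this is the correct rate, and we find the rates in the other three settings of [5]. For $1\le m\le c\log T$, the optimal expected regret with $m$ phases is as follows.

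| | Known distribution | Unknown distribution |
|---|---|---|
| Makespan | $\Theta(\sqrt m\,T^{1/(2m)})$ | $\Theta(\sqrt m\,T^{1/m})$ |
| $L_d$ norm, $1<d<\infty$ | $O(1)$ with one phase | $\Theta(\sqrt m\,T^{1/(2m-1)})$ |

The upper bounds hold for all distributions with positive means. The lower bounds hold for every *regular* distribution (Definition 2), which includes the example above and every distribution with nonsingular covariance. In the unknown model they hold in the worst case over an arbitrarily small fixed neighborhood of that distribution. They allow the scheduler to randomize, to observe every loss, and to decide online when a phase ends. The constants, including $c$, depend on the distribution, the neighborhood and $d$, but not on $m$ or $T$.

The table shows that, for the makespan with a known distribution, the $\log T$ phases of [5] can be reduced by a factor of order $\log\log T$, and no further, if the regret is to stay polylogarithmic. If each phase costs one unit, the optimal total of makespan regret and phase costs is $(1+o(1))\log T/\log\log T$ for a known distribution and $(2+o(1))\log T/\log\log T$ for an unknown one. With the same charge, the anytime exponent $1/3$ of [5] cannot be improved.

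These rates differ from those of stochastic problems with additive objectives. In batched bandits the regret exponent approaches its limit exponentially fast in the number of batches, so order $\log\log T$ batches suffice [11, 6]. The same is true of the number of times a linear program must be re-solved in resource allocation [8, 2]. The closest result there is due to Li, Wang and Zhang [10]. With $m$ solves they obtain regret roughly $T^{2^{-m}}$ for a known distribution and $T^{2^{-(m-1)}}$ for an unknown one, so ignorance costs one extra solve. With a global cost the exponent decays only like $1/m$, and for the makespan ignorance doubles $m$.

Our makespan algorithm uses several earlier ideas. Correcting the past imbalance in shrinking phases is the idea of [5], and geometrically spaced corrections go back to spacecraft guidance [1]. Updating often near both ends of the horizon appears in [10]. Re-solving when a deviation threatens feasibility appears in [13, 8]. Our contribution is the lower bound in terms of phases, together with a schedule that matches it.

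## 2 Model

There are $n\ge2$ machines. At step $t=1,\dots,T$ the scheduler selects a distribution $\alpha_t$ over the machines, and then observes $\ell_t\in[0,1]^n$. The vectors $\ell_t$ are i.i.d. with law $D$ and mean $p$, and $p_{\min}=\min_ip(i)>0$. Let $\mathcal F_t$ be generated by $\ell_1,\dots,\ell_t$ and the scheduler's random seed, so that $\alpha_{t+1}$ is $\mathcal F_t$-measurable. The horizon $T$ is known. In the *known distribution* model the scheduler is also given $D$, although our algorithms use only $p$.

Write $\odot$ for the coordinatewise product and $|\cdot|$ for the maximum norm. The cumulative losses and loads are
$$S_t=\sum_{t'\le t}\ell_{t'},\qquad X_t=\sum_{t'\le t}\alpha_{t'}\odot\ell_{t'}.$$
The global cost $C$ is the makespan $\max_ix(i)$, or the $L_d$ norm with $1<d<\infty$. Let $C^*(x)=\min_\alpha C(\alpha\odot x)$, with minimizer $\alpha^*(x)$. As in [5], the regret is truncated at zero:
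$$R_t=\max\{C(X_t)-C^*(S_t),\,0\}.$$
Our lower bounds for $\mathbb ER_T$ rely on this truncation.

A *phase* is a maximal interval of steps on which $\alpha_t$ is constant. We denote the number of phases by $K$ and their endpoints by $0=\tau_0<\dots<\tau_K=T$, and we put $\tau_k=T$ for $k>K$. Each $\tau_k$ is a stopping time. An *$m$-phase scheduler* always has $K\le m$.

Let $\lambda=1$ for the makespan and $\lambda=d/(d-1)$ for the $L_d$ norm.

**Claim 1 ([4])** *The function $C^*$ is concave. For positive $x$ we have $C^*(x)=(\sum_ix(i)^{-\lambda})^{-1/\lambda}$, and the $i$-th coordinate of $\alpha^*(x)$ is proportional to $x(i)^{-\lambda}$.*

**Definition 2** *The distribution $D$ is* **regular** *if $\operatorname{Var}\langle z,\ell\rangle>0$ for every $z\neq0$ with $\min_iz(i)\le0\le\max_iz(i)$.*

By compactness, such a variance is then at least a constant times $|z|^2$. A distribution with nonsingular covariance is regular, and so is a multinomial distribution with positive means.

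For the unknown model we need a family of distributions near a regular $D$. The kernel of the covariance matrix $\Sigma$ is trivial or spanned by a positive vector. Hence there is an $h$ such that the first coordinate of $\Sigma h$ is positive and all the others are negative. Define $D_\theta$ by
$$dD_\theta/dD=\exp\big(\theta\langle h,\ell\rangle-\psi(\theta)\big),\qquad|\theta|\le\theta_0,$$
where $\psi$ normalizes the density. The mean $p_\theta$ has derivative $\Sigma h$ at $\theta=0$. Fix any $\theta_0>0$ small enough that, on the whole interval, the derivative of $p_\theta(1)$ is positive and those of the other coordinates are negative. The densities are bounded below, so the $D_\theta$ are regular uniformly in $\theta$.

In lower bounds for the unknown model, $\theta$ is drawn from the prior density $\pi(\theta)\propto(\theta_0^2-\theta^2)^2$, and the losses are drawn from $D_\theta$. Probabilities then include the draw of $\theta$, and $p$ stands for $p_\theta$. A lower bound on the resulting expected regret holds for at least one $D_\theta$.

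The symbols $\lesssim,\gtrsim,\asymp$ hide constants that do not depend on $T$, $m$, $\theta$ or the scheduler. In upper bounds on the regret they depend only on $n$, $d$ and a lower bound on $p_{\min}$. Logarithms are natural unless a base is shown.

We use the following consequence of the Berry–Esseen theorem.

**Lemma 3 (anti-concentration)** *Let $Z$ be a constant plus a sum of $L\ge1$ i.i.d. variables in $[-1,1]$, each of variance at least $\sigma^2>0$. Then $\Pr[|Z|+1\le\epsilon\sqrt L]\le A\epsilon$ for all $\epsilon>0$, where $A$ depends only on $\sigma$.*

## 3 A Generic Lower Bound

In this section we prove one inequality that covers both cost functions and both models.

### 3.1 Overview

Let $r_t=T+1-t$. The central quantity is the *remaining uncertainty*
$$v(t)=\begin{cases}r_t&\text{in the known model,}\\[2pt] r_t+\dfrac{r_t^2}{t+1}=\dfrac{(T+2)\,r_t}{t+1}&\text{in the unknown model.}\end{cases}$$
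This is the order of the squared error with which $S_T$ can be predicted at time $t$. It decreases from about $T$ (known model) or $T^2$ (unknown model) to $v(T)\le2$, and it satisfies $v(t)\ge r_t$.

We first show that low regret forces two quantities to be small. One is the final imbalance of the loads. The other is the *energy*, the sum of the squared distances between $\alpha_t$ and $\alpha^*(p)$. We then show that a phase $(a,b]$ costs about $v(a)/v(b)$ in energy or squared imbalance. To handle adaptive timing, we compare the actual run with a run in which the phase never ends.

### 3.2 Imbalance and Energy

Put $w=\alpha^*(p)$, $\kappa=C^*(p)$, $g(i)=\kappa/p(i)$ and $u_t=\alpha_t-w$. The energy is $Q=\sum_{t\le T}|u_t|^2$. Define
$$B(x)=C(x)-\langle g,x\rangle,\qquad J(x)=\langle g\odot w,x\rangle-C^*(x),\qquad M_t=\sum_{t'\le t}\langle g\odot u_{t'},\ell_{t'}\rangle .$$
Since $\langle g\odot u_t,p\rangle=\kappa\sum_iu_t(i)=0$, the process $M$ is a martingale. Its increments are at most $\|u_t\|_1\le2$ in absolute value. Hence, for every stopping time $\sigma\le T$,
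$$\mathbb EM_\sigma^2\lesssim\mathbb E\sum_{t\le\sigma}|u_t|^2. \tag{1}$$
If $D$ is regular, the reverse inequality also holds, by Definition 2 with $z=g\odot u_t$.

**Lemma 4** *We have $B,J\ge0$ and $\mathbb EJ(S_t)\lesssim1$. Moreover,*
$$\max\{\mathbb EB(X_t),\ \tfrac12\mathbb E|M_t|\}\le\mathbb ER_t\le\mathbb EB(X_t)+\mathbb E|M_t|+O(1).$$

**Proof:** Since $\|g\|_\lambda=1$, Hölder's inequality gives $B\ge0$. The function $C^*$ is concave and homogeneous, with gradient $g\odot w$ at $p$, so $J\ge0$. Also, $J$ is bounded on $[0,1]^n$ and smooth near $p$, where its value and gradient vanish. Thus $J(x)\lesssim|x-p|^2$ on $[0,1]^n$, and $\mathbb EJ(S_t)=t\,\mathbb EJ(S_t/t)\lesssim1$.

The displayed inequalities follow from $\mathbb EM_t=0$ and the identity
$$C(X_t)-C^*(S_t)=B(X_t)+M_t+J(S_t).\qquad\blacksquare$$

We measure imbalance by the seminorm
$$I(x)=\max_ip(i)^{\lambda-1}x(i)-\min_ip(i)^{\lambda-1}x(i).$$
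It satisfies $I(x)\le2|x|$, and it vanishes exactly on the multiples of $w\odot p$.

**Claim 5** *For nonzero $x\ge0$, we have $B(x)\asymp I(x)$ for the makespan and $B(x)\asymp I(x)^2/\|x\|_1$ for the $L_d$ norm.*

**Proof:** For the makespan $g=w$, so $B(x)=\sum_iw(i)(\max_jx(j)-x(i))$. This lies between $(\min_iw(i))I(x)$ and $I(x)$.

For the $L_d$ norm, by homogeneity we may take $x$ in the simplex. Let $x_0$ be the multiple of $w\odot p$ in the simplex, so that $I(x)\asymp|x-x_0|$. By the equality case of Hölder's inequality, $x_0$ is the only zero of $B$ in the simplex. The Hessian of the $L_d$ norm at the positive vector $x_0$ is positive semidefinite, with kernel spanned by $x_0$. Taylor's theorem near $x_0$ and compactness elsewhere give $B(x)\asymp|x-x_0|^2$. ∎

The next lemma is an instance of Burkholder's weak-type inequality [3]. We include the short proof.

**Lemma 6** *If $D$ is regular, then $\Pr[Q>x^2]\lesssim\mathbb ER_T/x$ for all $x\ge1$.*

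**Proof:** In the unknown model we argue for each $\theta$ and then average. Let $\sigma$ be the first time that $|M_t|\ge x$, or $T$ if there is none. Doob's inequality gives $\Pr[\sigma<T]\le\mathbb E|M_T|/x$. By the reverse of (1),
$$\mathbb E\sum_{t\le\sigma}|u_t|^2\lesssim\mathbb EM_\sigma^2\le(x+2)\,\mathbb E|M_\sigma|\le3x\,\mathbb E|M_T|.$$
So $\Pr[\sigma=T,\,Q>x^2]\lesssim\mathbb E|M_T|/x$. Now apply Lemma 4. ∎

### 3.3 Freezing a Phase

For the rest of Section 3, $D$ is regular. The first lemma says that the posterior cannot concentrate too quickly, even at a stopping time. It uses the integration by parts behind the van Trees inequality [7].

**Lemma 7** *In the unknown model, let $a\le T$ be a stopping time, and let $f$ be the density of $\theta$ given $\mathcal F_a$. Then $\mathbb E[\sup f/\sqrt{a+1}]\lesssim1$.*

**Proof:** We have $f(\theta)\propto\pi(\theta)\exp(\theta\langle h,S_a\rangle-a\psi(\theta))$. Both $f$ and $f'$ vanish at $\pm\theta_0$. Therefore
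$$(\sup f)^2\le\Big(\int|f'|\Big)^2\le\int\frac{f'^2}{f}=-\int f\cdot(\log f)''\le a\sup\psi''+\mathbb E[\eta(\theta)\mid\mathcal F_a],$$
where $\eta=-(\log\pi)''=2(\theta_0-\theta)^{-2}+2(\theta_0+\theta)^{-2}$. The functions $\psi''$ and $\pi\eta$ are bounded, so $\mathbb E[(\sup f)^2/(a+1)]\lesssim1$. ∎

Call a random variable $H\ge1$ *tame* if $\mathbb E\log H\lesssim1$. Sums and products of a bounded number of tame variables are tame. If $Z\ge0$ satisfies $\Pr[Z\le\epsilon]\lesssim\epsilon$ for all $\epsilon>0$, then $\max\{1,1/Z\}$ is tame.

**Lemma 8** *Let $a\le T$ be a stopping time. On $\{a<T\}$, let $\tilde X=X_a+\alpha_{a+1}\odot(S_T-S_a)$ be the final load vector that results from keeping $\alpha_{a+1}$ to the end. There is a tame $H$ such that, on $\{a<T\}$,*
$$v(a)\le H\,(I(\tilde X)+1)^2 .$$

**Proof:** We work on $\{a<T\}$, and set all tame variables to $1$ elsewhere. Write $\alpha=\alpha_{a+1}$. Let $j$ maximize $\alpha(j)$ over $j\ge2$, so that $\max\{\alpha(1),\alpha(j)\}\ge1/n$. Put
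$$F=p(1)^{\lambda-1}\tilde X(1)-p(j)^{\lambda-1}\tilde X(j),\qquad\text{so that }|F|\le I(\tilde X).$$

Condition on $\mathcal F_a$, and also on $\theta$ in the unknown model. Then $F$ is a constant plus $T-a$ i.i.d. terms $\langle z,\ell_t\rangle\in[-1,1]$, where $z(1)\ge0\ge z(j)$ and $|z|\gtrsim1$. Since $r_a\le2(T-a)$, regularity and Lemma 3 give
$$\Pr\big[a<T,\ |F|+1\le\epsilon\sqrt{r_a}\,\big]\lesssim\epsilon. \tag{2}$$
Hence $\sqrt{r_a}\le H_1(|F|+1)$ for a tame $H_1$. This proves the lemma in the known model.

In the unknown model, write $\mathbb E[F\mid\mathcal F_a,\theta]=(T-a)\mu(\theta)$, where
$$\mu(\theta)=\frac{X_a(1)p_\theta(1)^{\lambda-1}-X_a(j)p_\theta(j)^{\lambda-1}}{T-a}+\alpha(1)p_\theta(1)^\lambda-\alpha(j)p_\theta(j)^\lambda .$$
The function $\mu$ is determined by $\mathcal F_a$. The fraction is nondecreasing in $\theta$, and the rest has derivative $\gtrsim1$. So the set of $\theta$ with $\sqrt{a+1}\,|\mu(\theta)|\le\epsilon$ has length $\lesssim\epsilon/\sqrt{a+1}$. By Lemma 7, it contains the true $\theta$ with probability $\lesssim\epsilon$. Thus $1/\sqrt{a+1}\le H_2|\mu(\theta)|$ for a tame $H_2$.

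The variable $H_3=1+|F-(T-a)\mu(\theta)|/\sqrt{r_a}$ has bounded mean, so it is tame. Therefore
$$\frac{r_a}{\sqrt{a+1}}\le2H_2(T-a)|\mu(\theta)|\le2H_2\big(|F|+H_3\sqrt{r_a}\big)\le4H_1H_2H_3(|F|+1).$$
Square this bound and add $r_a\le H_1^2(|F|+1)^2$. ∎

### 3.4 Summing over the Phases

**Theorem 9** *Let $D$ be regular and $\delta\in(0,1)$. There is a $c_\delta>0$ such that, for every scheduler, every integer $m\ge1$ and every real $s\ge1$, with probability at least $1-\delta$ either $K>m$ or*
$$m+Q+\frac{(I(X_T)+1)^2}{s}\ \ge\ c_\delta\,m\left(\frac{v(0)}{s}\right)^{1/m}.$$

**Proof:** Let $\bar v(t)=\max\{v(t),s\}$ and $\rho_k=\bar v(\tau_{k-1})/\bar v(\tau_k)$. Call phase $k$ *long* if $\rho_k\ge4$. Write $Y=I(X_T)+1$ and $U(b)=\sum_{t>b}|u_t|$.

*One long phase.* Let phase $k$ be long, write it as $(a,b]$, and let $u$ be the value of $u_t$ in it. Its energy is $Q_k=(b-a)|u|^2$. Since the phase is long, $\bar v(a)=v(a)\ge4v(b)$. We claim that
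$$r_b^2/v(b)\le2(b-a). \tag{3}$$
In the known model this follows from $r_a\ge4r_b$. In the unknown model $r_b^2/v(b)\le\min\{r_b,b+1\}$, and one of the two factors in
$$\frac{v(a)}{v(b)}=\frac{r_a}{r_b}\cdot\frac{b+1}{a+1}$$
is at least $2$. So $b-a\ge r_b$ or $b-a\ge(b+1)/2$, which gives (3).

The frozen run of Lemma 8 agrees with the actual run up to time $b$. Hence $|\tilde X-X_T|\le r_b|u|+U(b)$. Lemma 8 now gives a tame $H_k$ with
$$v(a)\le H_k\big(Y^2+r_b^2|u|^2+U(b)^2\big).$$
We set $H_k=1$ when phase $k$ is not long or does not exist. Then $\mathbb E\log H_k\le A$ for a constant $A$ that does not depend on $k$ or $s$. Dividing by $\bar v(b)$ and using (3), we obtain
$$\frac{\rho_k}{H_k}\le\frac{Y^2}{\bar v(b)}+2Q_k+\frac{U(b)^2}{v(b)}. \tag{4}$$

*All long phases.* From the end of one long phase to the end of the next, both $v$ and $\bar v$ drop by a factor of at least $4$. So the first terms on the right of (4) sum to at most $2Y^2/s$. The second terms sum to at most $2Q$.

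For the third terms we follow the usual proof of Hardy's inequality. By Cauchy–Schwarz and $r_t\le v(t)$,
$$U(b)^2\le\sum_{t>b}r_t^{-1/2}\cdot\sum_{t>b}r_t^{1/2}|u_t|^2\le2\sqrt{v(b)}\sum_{t>b}\sqrt{v(t)}\,|u_t|^2 .$$
Summing over the right endpoints $b$ of the long phases,
$$\sum_b\frac{U(b)^2}{v(b)}\le2\sum_t|u_t|^2\sum_{b<t}\sqrt{\frac{v(t)}{v(b)}}\le4Q .$$
Every other index $k$ has $\rho_k/H_k\le4$. Therefore
$$\sum_{k\le m}\frac{\rho_k}{H_k}\le4m+6Q+\frac{2Y^2}{s}.$$

*The product of the ratios.* If $K\le m$, then $\prod_{k\le m}\rho_k=\bar v(0)/\bar v(T)\ge v(0)/(2s)$. By Markov's inequality, $\frac1m\sum_{k\le m}\log H_k\le A/\delta$ with probability at least $1-\delta$. When both hold, the inequality of arithmetic and geometric means gives
$$\sum_{k\le m}\frac{\rho_k}{H_k}\ge m\,e^{-A/\delta}\Big(\frac{v(0)}{2s}\Big)^{1/m}.$$
The theorem follows with $c_\delta=e^{-A/\delta}/12$. ∎

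## 4 Makespan

In this section $C$ is the makespan, so $I_t:=I(X_t)$ is the gap between the largest and the smallest load. We treat the two models together. Put $\gamma=1$ in the known model and $\gamma=2$ in the unknown model. Then $v(0)/v(T)=(T+1)^\gamma$.

### 4.1 Lower Bound

**Theorem 10** *Let $D$ be regular and $\delta\in(0,1]$. There is a $c>0$ such that, for $1\le m\le c\log T$, every scheduler with $\Pr[K\le m]\ge\delta$ has makespan regret*
$$\mathbb ER_T\ge c\sqrt m\,T^{\gamma/(2m)}.$$

**Proof:** Let $\bar R=\mathbb ER_T+1$, and allow constants to depend on $\delta$. Lemma 4 and Claim 5 give $\mathbb E[I_T+1]\lesssim\bar R$. By Markov's inequality and Lemma 6, with probability at least $1-\delta/3$ we have $Q+(I_T+1)^2\lesssim\bar R^2$.

Apply Theorem 9 with $s=1$ and failure probability $\delta/3$. With positive probability both events hold and $K\le m$. Hence
$$m+\bar R^2\gtrsim mT^{\gamma/m}.$$
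Since $T^{\gamma/m}\ge e^{1/c}$, for small enough $c$ the term $m$ and the $1$ in $\bar R$ can be absorbed into the right-hand side. ∎

### 4.2 A Matching Algorithm

The proof of Theorem 9 suggests that every phase should reduce $v$ by the same factor. The algorithm has four parts.

- **Estimates.** Let $q_t=p$ in the known model and $q_t=(\mathbf 1+S_t)/(t+1)$ in the unknown model. Put $w_t=\alpha^*(q_t)$ and $\kappa_t=C^*(q_t)$.
- **Plans.** The plan at time $t$ is the distribution
$$\hat\alpha_t(i)=w_t(i)\left(1+\frac{\langle w_t,X_t\rangle-X_t(i)}{\max\{\kappa_tr_t,\ I_t\}}\right).$$
When $I_t\le\kappa_tr_t$, it equalizes the loads predicted for time $T+1$.
- **Grid.** Let $\rho=(T+1)^{\gamma/m}$. For $0\le k\le m$, let $t_k$ be the least $t$ with $v(t)\le v(0)\rho^{-k}$. Then $t_0=0$ and $t_m=T$.
- **Alarm.** There is an *alarm* at time $t$ if $I_t>\kappa_tr_t$. Let $\tau$ be the earlier of $t_{m-1}$ and the first alarm.

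The scheduler adopts the current plan at each grid point $t_k<\tau$. At time $\tau$ it adopts $\hat\alpha_\tau$ and keeps it to the end. It thus uses at most $m$ phases.

**Theorem 11** *For every $D$ with $p_{\min}>0$ and every $1\le m\le\log_2T$, this scheduler has makespan regret $\mathbb ER_T\lesssim\sqrt m\,T^{\gamma/(2m)}$.*

We start with some basic facts. Let $\varepsilon_t=|q_t-p|$. It is zero in the known model, and $\mathbb E\varepsilon_t^2\lesssim1/(t+1)$ in the unknown model. We have $|w_t-w|\lesssim\varepsilon_t$, because $\alpha^*$ is bounded and is smooth near $p$. We also have $|\kappa_t-\kappa|\le\varepsilon_t$, because the gradient of $C^*$ has $L_1$ norm at most $1$.

Suppose that $\hat\alpha_a$ is used throughout $(a,t]$. Since $w_a(i)q_a(i)=\kappa_a$, the predicted load vector $X_a+(t-a)\,\hat\alpha_a\odot q_a$ is a constant vector plus a nonnegative multiple of $X_a$. Adding the prediction error gives
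$$I_t\le\left(1-\frac{(t-a)\kappa_a}{\max\{\kappa_ar_a,I_a\}}\right)I_a+2\,|S_t-S_a-(t-a)q_a| . \tag{5}$$
If there is no alarm at $a$, the factor in parentheses equals $r_t/r_a$.

Finally, $\rho\ge2$, and $v$ drops by a factor of at most $4$ in one step. Hence
$$\tfrac14v(0)\rho^{-k}\le v(t_k)\le v(0)\rho^{-k}. \tag{6}$$

The next two lemmas assume $m\ge2$, so that $\tau\ge1$. The first controls the imbalance before the last phase.

**Lemma 12** *For an integer $1\le x\le T+1$, let $Z_x=\max\{I_t/r_t:\ t\le\tau,\ r_t\ge x\}$. Then $\mathbb EZ_x^2\lesssim\rho/x$.*

**Proof:** For $(a,b)=(t_{k-1},t_k)$, let $e_k=2\max_{a\le t\le b}|S_t-S_a-(t-a)q_a|$. By Doob's inequality, in both models,
$$\mathbb Ee_k^2\lesssim(b-a)+(b-a)^2\,\mathbb E\varepsilon_a^2\lesssim(b-a)\,\frac{v(a)\,r_b}{v(b)\,r_a}.$$
In both models we also have $1/v(b)-1/v(a)=(b-a)/(r_ar_b)$. Since $v(a)/v(b)\le4\rho$ by (6), we obtain
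$$\mathbb Ee_k^2\lesssim\rho\,r_{t_k}^2/v(t_k)\le\rho\,r_{t_k}. \tag{7}$$

The case $x=T+1$ is trivial. Otherwise choose $k$ with $t_{k-1}<T+1-x\le t_k$. There is no alarm before $\tau$, so dividing (5) by $r_t$ and iterating gives
$$Z_x\le\sum_{j<k}\frac{e_j}{r_{t_j}}+\frac{e_k}{x}.$$
By Minkowski's inequality and (7),
$$\sqrt{\mathbb EZ_x^2}\lesssim\sum_{j<k}\sqrt{\frac{\rho}{v(t_j)}}+\frac{\sqrt{\rho\,r_{t_k}}}{x}\lesssim\sqrt{\frac\rho x}.$$
The last step sums a geometric series by (6), and uses $r_{t_k}\le x\le v(t_{k-1})$. ∎

The second lemma shows that the last phase is short and starts with a good estimate.

**Lemma 13** *We have $\mathbb E\sqrt{r_\tau}\lesssim\sqrt\rho$ and $\mathbb E[r_\tau(\varepsilon_{\tau-1}+\varepsilon_\tau)]\lesssim\sqrt\rho$.*

**Proof:** Let $\mathcal E$ be the event that there is an alarm at $\tau$ and $\kappa_\tau<\kappa/2$. It is empty in the known model. In the unknown model $\kappa_t\ge1/(n(t+1))$ and $I_t\le t$, so an alarm requires $t\gtrsim\sqrt T$. On $\mathcal E$ we also have $\varepsilon_\tau>\kappa/2$. Hoeffding's inequality and a union bound over $t\gtrsim\sqrt T$ give $\Pr[\mathcal E]\lesssim1/T$.

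Next, $r_{t_{m-1}}\le v(t_{m-1})\le\rho\,v(T)\le2\rho$. So for an integer $x$ with $2\rho<x\le T+1$, the event $r_\tau\ge x$ implies an alarm at $\tau$. It then implies $\mathcal E$ or $Z_x>\kappa/2$. By Lemma 12,
$$\Pr[r_\tau\ge x]\lesssim\rho/x,$$
and this bound is trivial for $x\le2\rho$. Summing the tail gives $\mathbb E\sqrt{r_\tau}\lesssim\sqrt\rho$ and $\mathbb Er_\tau^2\lesssim\rho T$.

The second assertion concerns only the unknown model. We claim that $\tau\gtrsim T$ outside $\mathcal E$. If there is an alarm at $\tau$, then $\tau\ge I_\tau>\kappa r_\tau/2$. Otherwise $\tau=t_{m-1}$, and $m\ge2$ gives $v(\tau)\le\rho\,v(T)\le T+2$, which means $r_\tau\le\tau+1$. The claim follows in both cases.

Let $W=1+\max_{t\le T}|S_t-tp|$. Then $\varepsilon_t\le W/(t+1)$, and $\mathbb EW^2\lesssim T$ by Doob's inequality. By Cauchy–Schwarz,
$$\mathbb E[r_\tau(\varepsilon_{\tau-1}+\varepsilon_\tau)]\lesssim T\Pr[\mathcal E]+\frac{\mathbb E[r_\tau W]}{T}\lesssim\sqrt\rho.\qquad\blacksquare$$

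**Proof of Theorem 11:** First let $m=1$. In the unknown model the bound follows from $R_T\le T$. In the known model the scheduler plays $w$, so $M_T=0$, and (5) gives $\mathbb EI_T\lesssim\sqrt T$. Lemma 4 and Claim 5 finish this case.

Now let $m\ge2$. By the same two results, it suffices to bound $\mathbb EI_T$ and $\mathbb E|M_T|$ by $O(\sqrt{m\rho})$.

*The imbalance.* There is no alarm at $\tau-1$, so
$$I_\tau\le\kappa_{\tau-1}(r_\tau+1)+1\le\kappa_\tau r_\tau+2+r_\tau(\varepsilon_{\tau-1}+\varepsilon_\tau).$$
Apply (5) with $a=\tau$ and $t=T$. Its first term is at most $\max\{\kappa_\tau r_\tau,I_\tau\}-(r_\tau-1)\kappa_\tau$. Therefore
$$I_T\le3+3r_\tau(\varepsilon_{\tau-1}+\varepsilon_\tau)+2\,|S_T-S_\tau-(T-\tau)p| .$$
Given $\mathcal F_\tau$, the last term has mean $O(\sqrt{r_\tau})$. Lemma 13 gives $\mathbb EI_T\lesssim\sqrt\rho$.

*The martingale.* Conditioning on $\mathcal F_\tau$ also gives $\mathbb E|M_T-M_\tau|\lesssim\mathbb E\sqrt{r_\tau}\lesssim\sqrt\rho$. Next consider a grid interval $(a,b]$. On $\{a<\tau\}$,
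$$|\hat\alpha_a-w|\lesssim\varepsilon_a+I_a/r_a\le\varepsilon_a+Z_{r_a}.$$
This is trivial if $\varepsilon_a\ge\kappa/2$, and otherwise it follows from $\kappa_a\ge\kappa/2$. The expected energy spent in $(a,b]$ up to time $\tau$ is thus at most a constant times
$$(b-a)\big(\mathbb E\varepsilon_a^2+\rho/r_a\big)\lesssim\rho .$$
In the unknown model we used $(b+1)/(a+1)\le v(a)/v(b)\le4\rho$ here. By (1), $\mathbb EM_\tau^2\lesssim m\rho$. ∎

## 5 $L_d$ Norm

The $L_d$ norm is smooth, so an imbalance of order $\sqrt T$ costs only a constant. No corrections are needed, and the phases serve only to learn $p$.

**Theorem 14** *Let $C$ be the $L_d$ norm with $1<d<\infty$, and let $p_{\min}>0$.*

1. *In the known model, one phase suffices for $\mathbb ER_T\lesssim1$.*
2. *In the unknown model, for $1\le m\le\log_2T$, there is an $m$-phase scheduler with $\mathbb ER_T\lesssim\sqrt m\,T^{1/(2m-1)}$.*
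3. *Let $D$ be regular and $\delta\in(0,1]$. There is a $c>0$ such that in the unknown model, for $1\le m\le c\log T$, every scheduler with $\Pr[K\le m]\ge\delta$ has $\mathbb ER_T\ge c\sqrt m\,T^{1/(2m-1)}$.*

**Proof:** The function $B$ is smooth near $w\odot p$, where its value and gradient vanish. As for $J$ in Lemma 4, this gives $B(X_T)\lesssim|X_T-T\,w\odot p|^2/T$. Moreover,
$$X_T-T\,w\odot p=\sum_tu_t\odot p+\sum_t\alpha_t\odot(\ell_t-p),$$
and the last sum has second moment $O(T)$. By Lemma 4 and (1),
$$\mathbb ER_T\lesssim1+\sqrt{\mathbb EQ}+\frac1T\,\mathbb E\Big(\sum_t|u_t|\Big)^2. \tag{8}$$
Playing $w$ at every step proves part 1.

For part 2, let $\rho=T^{2/(2m-1)}\ge2$, so that $T=\rho^{m-1/2}$. Take $t_0=0$, $t_k=\lfloor\rho^k\rfloor$ for $0<k<m$, and $t_m=T$. On $(t_{k-1},t_k]$ play $\alpha^*(q_{t_{k-1}})$, with $q_t$ as in Section 4.2. On this interval $\mathbb E|u_t|^2\lesssim\rho^{-(k-1)}$, so $\mathbb EQ\lesssim m\rho$. By Minkowski's inequality,
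$$\sqrt{\mathbb E\Big(\sum_t|u_t|\Big)^2}\lesssim\sum_{k<m}\rho^{(k+1)/2}+T\rho^{-(m-1)/2}\lesssim\rho^{m/2}.$$
The last term of (8) is therefore $O(\rho^m/T)=O(\sqrt\rho)$. Hence $\mathbb ER_T\lesssim\sqrt{m\rho}$.

For part 3, let $\bar R=\mathbb ER_T+1\le T+1$ and $s=(T+1)/\bar R\ge1$. Since $\|X_T\|_1\le T$, Lemma 4 and Claim 5 give $\mathbb E(I(X_T)+1)^2/s\lesssim\bar R^2$. Also $v(0)/s\ge T\bar R$. As in the proof of Theorem 10, Lemma 6 and Theorem 9 yield
$$m+\bar R^2\gtrsim m\,(T\bar R)^{1/m}.$$
For small $c$ we may drop the term $m$ on the left. Then $\bar R^{(2m-1)/m}\gtrsim mT^{1/m}$, and so $\bar R\gtrsim\sqrt m\,T^{1/(2m-1)}$. Decreasing $c$ further absorbs the $1$ in $\bar R$. ∎

## 6 Paying for Phases

### 6.1 Regret at the Horizon

Our bounds are uniform in $m$, so they determine the number of phases needed up to a factor $1+o(1)$. In the unknown model, the following statements refer to the worst case over the family $D_\theta$.

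**Corollary 15** *Let $D$ be regular. Put $\gamma=1$ for the makespan in the known model and for the $L_d$ norm in the unknown model. Put $\gamma=2$ for the makespan in the unknown model.*

1. *For fixed $\beta>1/2$, the least $m$ for which an $m$-phase scheduler achieves $\mathbb ER_T\le(\log T)^\beta$ is $\big(\frac{\gamma}{2\beta-1}+o(1)\big)\frac{\log T}{\log\log T}$.*
2. *The optimal value of $\mathbb E[R_T+K]$ over all schedulers is $(\gamma+o(1))\frac{\log T}{\log\log T}$.*

**Proof:** Fix $x>0$ and let $m=\lfloor x\log T/\log\log T\rfloor$. In each of the three cases, the upper and lower bounds of Theorems 10, 11 and 14 equal
$$(\log T)^{1/2+\gamma/(2x)+o(1)}.$$
This proves part 1.

If $x>\gamma$, this quantity is $o(m)$, which gives the upper bound in part 2. If $x<\gamma$, it exceeds $\log T$ for large $T$. So for fixed $\delta>0$ and large $T$, every scheduler has $\mathbb ER_T\ge\log T$ or $\Pr[K\le m]<\delta$. Either way $\mathbb E[R_T+K]\ge(1-\delta)m$. Let $x\to\gamma$ and $\delta\to0$. ∎

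### 6.2 Any Time Regret

When the regret must be small at all times, each phase helps much less.

**Theorem 16** *Let $D$ be regular and known, and let $C$ be the makespan. For every integer $m$, a scheduler with $\mathbb EK\le m$ satisfies*
$$1+\max_{t\le T}\mathbb ER_t\gtrsim\sqrt{T/m}.$$
*In particular, every scheduler satisfies $\max_{t\le T}\mathbb ER_t+\mathbb EK\gtrsim T^{1/3}$.*

**Proof:** We may assume $L=\lfloor T/(2m)\rfloor\ge1$. Take $2m$ disjoint windows of $L$ steps each. The allocation changes inside at most $K-1$ of them. So there is a window $(a,a+L]$ on which it is constant with probability at least $1/2$. On that event, $X_{a+L}$ is the frozen load vector of Lemma 8 for the horizon $a+L$.

By (2), for a small constant $\epsilon$ we have $I(X_{a+L})+1\ge\epsilon\sqrt L$ with probability at least $1/4$. Lemma 4 and Claim 5 give the first assertion. The second follows by taking $m=\lceil\mathbb EK\rceil$. ∎

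The anytime algorithm of [5] uses $T^{1/3}$ phases and has regret $T^{1/3}$ up to logarithmic factors. By Theorem 16, no scheduler with that many phases achieves a smaller exponent.

## 7 A Machine with Constant Loss

The makespan lower bound can fail without regularity, even when the losses are random. For the two-machine example of the introduction, two phases give regret $\Theta(T^{1/4})$ in the known model. Adding a third machine with constant loss makes the regret bounded, because that machine can absorb the jobs while the gap is closed slowly.

**Theorem 17** *Let $\ell$ equal $(1,0,\frac12)$ or $(0,1,\frac12)$ with equal probability. In the known model there is a two-phase scheduler with makespan regret $\mathbb ER_T=O(1)$.*

**Proof:** Here $\langle g\odot w,S_T\rangle=T/6$ in every run, so $C^*(S_T)=T/6-J(S_T)$. By Lemma 4, it suffices to show that $\mathbb E\max\{X_T(i)-T/6,0\}=O(1)$ for each $i$.

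Assume $T\ge3$ and let $k=\lfloor T/3\rfloor$. Play $(\frac12,\frac12,0)$ until the first time $\sigma$ at which some load reaches $k/2$. The lagging one of the first two machines then has load $(k-\Delta)/2$, where $\sigma=2k-\Delta$. Since $\Delta$ is the absolute value of a simple random walk at time $\sigma$, Wald's identity gives $\mathbb E\Delta^2=\mathbb E\sigma\le T$.

There remain $L=T-2k+\Delta\ge T/3+\Delta$ steps. In these, give weight $\Delta/L$ to the lagging machine and the rest to the third. The leading machine ends at $k/2\le T/6$. The third ends at $(L-\Delta)/2\le T/6+1$. Given $\mathcal F_\sigma$, the final load of the lagging machine has mean $k/2$ and variance $\Delta^2/(4L)$. The expectation of this variance is at most $3/4$. ∎
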